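# Randomized Communication Improves the Pareto Frontier Between Communication and Computation for Smooth Strongly Convex Problems with Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds and gradient steps are jointly needed to minimize an average of $L$-smooth, $\mu$-strongly convex functions. Gradients are exact, and a round lets all nodes share what they know. Let $\kappa=L/\mu>1$ and $\rho=1-1/\sqrt\kappa$. We give a single-loop method, SkipTM, that keeps the optimal mean-square contraction factor $\rho^2$ per step while skipping each communication with probability $\rho^2/(2+\rho)$. In high dimension, no deterministic algorithm can keep this factor and skip a positive fraction of the communications, even if nodes trigger them adaptively from local data. We then measure the communication cost $u$ and the computation cost $v$ of accuracy $\epsilon$ in units of $\frac12\sqrt\kappa\ln(1/\epsilon)$, letting $\epsilon\to0$ and then $\kappa\to\infty$, with no restriction on the dimension. SkipTM attains a curve of pairs $(u,v)$ from $(2/3,1)$ to $(1/2,5/4)$, and every pair attainable deterministically is Pareto-dominated by a point of this curve. All randomized algorithms satisfy $u\ge1/2$ and $v\ge1$, and SkipTM comes within 7.2% of both bounds at once. Whether its curve is the exact frontier is left open.

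## I. Introduction

Consider $n\ge2$ nodes that jointly solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ can evaluate $f_i$. Huang, Xu, Chai, Chen and Johansson [1] propose to judge an algorithm for (1) by Pareto-optimality in its two costs, communication and computation. Their methods, FlexGT and Acc-FlexGT, repeat a fixed pattern of $\beta$ local updates and $\alpha$ gossip steps. They name single-loop methods with randomized schedules as future work.

For smooth strongly convex functions with exact gradients, both costs can have optimal order at once [2]. Any trade-off therefore lies in the leading constants. This paper works at that level. It shows that, at high accuracy and large condition number, neither a fixed pattern nor a deterministic local trigger can be Pareto-optimal in the worst case.

### A. Literature Review

The order $\sqrt\kappa\ln(1/\epsilon)$ of the communication complexity was established in [3], [4] and matched with gradient steps in [2]. ProxSkip [5] attains this order by communicating at random times, but uses order $\kappa\ln(1/\epsilon)$ gradient steps. These results do not show that randomness is needed, since deterministic accelerated methods attain both optimal orders.

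Sharp constants are known for each cost separately. The triple momentum method [6] contracts the distance to the solution by $1-1/\sqrt\kappa$ per gradient step. Drori and Taylor [7] proved this factor optimal among deterministic methods. Upadhyaya *et al.* [8] recently obtained it for composite problems with one proximal step per gradient, which for (1) means one communication per step. At the other extreme, FedSplit [9] contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round when local proximal problems are solved exactly. Exact worst-case analyses of particular gradient tracking methods appear in [10], [11].

Randomization is known to help in finite-sum optimization, where it selects the component to evaluate [12]. Here every node evaluates its exact gradient in every step, and the coin only decides when the nodes communicate.

**Table I.** Costs in units of $\frac12\sqrt\kappa\ln(1/\epsilon)$, as $\epsilon\to0$ and then $\kappa\to\infty$, with exact gradients.

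| Method | Rounds $u$ | Steps $v$ |
|---|---|---|
| Acc-FlexGT, bound in [1] | $\mathcal O(\sqrt\kappa)$ | $\mathcal O(\beta\sqrt\kappa)$ |
| ProxSkip [5] | $\mathcal O(1)$ | $\mathcal O(\sqrt\kappa)$ |
| Triple momentum [6], [8] | $1$ | $1$ |
| FedSplit [9] | $1/2$ | exact local solves |
| SkipTM, fewest steps | $2/3$ | $1$ |
| SkipTM, balanced | $0.536$ | $1.072$ |
| SkipTM, fewest rounds | $1/2$ | $5/4$ |
| Lower bound, all algorithms | $1/2$ | $1$ |

### B. Contributions

All results concern smooth strongly convex local functions with exact gradients. The lower bounds require high dimension.

- We propose SkipTM, which combines triple momentum with the random skipping of [5]. For every $\kappa>1$ it can keep the optimal rate per step while omitting a positive fraction of the communications. This fraction tends to $1/3$ as $\kappa\to\infty$ (Theorem 1).
- We prove joint lower bounds on the two costs for deterministic algorithms, allowing unlimited messages and locally triggered rounds (Theorem 2). They separate deterministic from randomized algorithms for every $\kappa>1$. In the limit of Table I, no deterministic algorithm is Pareto-optimal (Corollary 2). To our knowledge, no separation of this kind was known.

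### C. Paper Organization

Section II gives the model and the algorithm. Section III states the results, and Section IV proves them. Section V evaluates the bounds at a moderate condition number, and Section VI concludes. The Appendix contains the supporting proofs.

### D. Notations

We write $\kappa=L/\mu$, $s=1/\sqrt\kappa$, $q=s^2$ and $\rho=1-s$. Bold letters stack one vector per node. Stacked vectors carry the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, and $\mathbf J$ is the averaging matrix. A *frame* is a matrix with orthonormal columns. Distances between frames use the Frobenius norm.

## II. Problem Formulation and Algorithm Design

### A. Assumptions and Definitions

**Assumption 1 (Objectives).** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$. The solution of (1) satisfies $\|x^*\|\le1$.

**Definition 1 (Algorithms).** In a *step*, each node chooses a point and receives the value and gradient of its own function there. Each node may then request communication. If at least one does, a *round* takes place, in which the nodes share everything they know. Between rounds, a node learns nothing about the others except that none has made a request.

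Queries, requests and the output $\hat x$ of node 1 are arbitrary Borel functions of the node's knowledge. A *randomized* algorithm also has a shared random seed, independent of the instance. An algorithm has *budget* $(C,S)$ if it always uses at most $C$ rounds and $S$ steps.

A round conveys at least as much as any number $\alpha$ of consecutive gossip steps on any graph. The lower bounds below therefore hold on every network.

**Definition 2 (Achievable costs).** Let $T=\frac12\sqrt\kappa\ln(1/\epsilon)$. A pair $(u,v)$ is *achievable* by a class of algorithms if the following holds whenever $u'>u$ and $v'>v$. For all large $\kappa$, all small $\epsilon$ (depending on $\kappa$), and every $p$, some algorithm in the class has budget at most $(u'T,v'T)$ and satisfies $\|\hat x-x^*\|^2\le\epsilon$ with probability at least $2/3$ on every instance.

As in [1], one pair *dominates* another if it is no larger in both coordinates and smaller in at least one.

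### B. The SkipTM Algorithm

For $h\in[1,2-s]$, put $\phi=\arccos\frac{h+s}2$ and $\chi=\arccos\frac{1+hs}2$. Define

$$\tau_h=1-hs,\quad c_h=\cos(\phi+\chi),\quad \eta_h=\frac{\sin\chi}{\sin(\phi+\chi)},\quad \xi_h=\frac{\sin\phi}{\sin(\phi+\chi)},\quad P_h=\frac{2(1-c_h)}{2+\rho}.$$

Lemma 1 shows that $P_h\in[0,1]$.

---

**Algorithm 1: SkipTM** with parameter $h_1\in[1,2-s]$

*Initialization* (one step and one round): set $G_i=\nabla f_i(0)/L$, $w_i=-G_i$, $y_i=G_i-\frac1n\sum_jG_j$, $z_i=0$ and $h=h_1$.

For $t=1,2,\dots$, each node $i$ does the following.

1. Set $x_i=z_i+\frac{\tau_h}{1-q}(w_i+y_i-z_i)$.
2. Compute $G_i=\nabla f_i(x_i)/L$ and $D_i=G_i-y_i-q(x_i-z_i)$.
3. Update $w_i\leftarrow x_i-G_i$, $\ z_i\leftarrow z_i-\eta_hD_i/s$, $\ y_i\leftarrow y_i+\xi_hD_i$.
4. Flip a shared coin. With probability $P_h$, skip communication and set $h\leftarrow2-s$. Otherwise obtain $\hat z=\frac1n\sum_j(z_j-y_j/s)$ and set
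$$y_i\leftarrow y_i+s(\hat z-z_i),\qquad z_i\leftarrow\hat z,\qquad h\leftarrow h_1.$$

---

Each round averages one vector. The variable $z_i$ estimates $x^*$, and $y_i$ estimates $\nabla f_i(x^*)/L$. For $h=2-s$ the coefficients are

$$\tau_h=\rho^2,\qquad \eta_h=1,\qquad \xi_h=0,\qquad P_h=\frac{\rho^2}{2+\rho}.$$

The choice $h_1=2-s$ is thus triple momentum with a ProxSkip correction and independent coins.

## III. Main Results

### A. Convergence

Let $\Pi_t$ be the product of the factors $\tau_h$ used in the first $t$ iterations. It depends only on the coins.

**Theorem 1.** Under Assumption 1, SkipTM satisfies, for all $t\ge0$,

$$\mathbb E\Big[\Pi_t^{-1}\cdot\frac1n\sum_{i=1}^n\|z_{i,t}-x^*\|^2\Big]\le\frac43\kappa\|x^*\|^2.\tag{2}$$

In particular, for $h_1=2-s$, each communication is skipped independently with probability $\rho^2/(2+\rho)$, and the mean-square error is at most $\frac43\kappa\rho^{2t}\|x^*\|^2$.

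*Proof.* See Section IV-B.

**Corollary 1.** For $\vartheta\in[0,\pi/3]$, let

$$\beta_\vartheta=2-\cos(\pi/3+\vartheta),\qquad \Gamma_\vartheta=1+\cos(\pi/3-\vartheta).$$

Under Assumption 1, SkipTM achieves the pair

$$(u,v)=(1/\Gamma_\vartheta,\ \beta_\vartheta/\Gamma_\vartheta).\tag{3}$$

*Proof.* See Section IV-E.

The values $\vartheta=0,\pi/6,\pi/3$ give the three SkipTM rows of Table I.

**Remark 1 (Gossip).** Exact averaging can be replaced by a gossip matrix $\bar W$ with $\|\bar W-\mathbf J\|_2\le1/\kappa$. For symmetric weights, Chebyshev acceleration [4] provides one in $\alpha=\mathcal O\big(\ln\kappa/\sqrt{1-\sqrt{\rho_W}}\big)$ gossip steps, where $\rho_W$ is the connectivity parameter of [1]. By Lemma 5, for $\kappa\ge4$ this costs a factor $1+\mathcal O(1/\kappa)$ per round, and the initial constant then also depends on the vectors $\nabla f_i(x^*)$. The limiting rates behind (3) are unchanged.

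### B. Pareto-optimal Trade-offs

**Theorem 2 (Deterministic algorithms).** Consider deterministic algorithms under Assumption 1.

**i) Every condition number.** For each $\kappa>1$ there is $\lambda_\kappa>0$ with the following property. Given $n,C,S$, for all sufficiently large $p$, every algorithm with budget $(C,S)$ has an instance on which

$$\|\hat x-x^*\|^2\ge\frac{(1-q)^2}5\,\rho^{2S}\,e^{\lambda_\kappa(S-C-1)}.\tag{4}$$

**ii) Large condition number.** Every achievable pair with $u\le v$ satisfies

$$u(2v-u)\ge1\qquad\text{and}\qquad0.791\,u+0.482\,v\ge1.\tag{5}$$

*Proof.* See Section IV-C.

By (4), a deterministic algorithm with worst-case error $\rho^{2S}e^{o(S)}$ needs $C\ge S-o(S)$. Theorem 1 shows that a randomized algorithm does not.

The next result bounds each cost separately. Its two instances are versions of those in [7] and [3], [4]. We include a proof because Definition 1 allows randomization, adaptive rounds and arbitrary queries.

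**Theorem 3 (Randomized algorithms).** Given $n,\kappa,C,S$, for all sufficiently large $p$, every randomized algorithm with budget $(C,S)$ has an instance satisfying Assumption 1 on which, with probability at least $1/2$,

$$\|\hat x-x^*\|^2\ge\frac{(1-q)^2}5\max\Big\{\rho^{2S},\ \Big(\frac{1-s}{1+s}\Big)^{2C+2}\Big\}.$$

Hence every achievable pair satisfies $u\ge1/2$ and $v\ge1$.

*Proof.* See Section IV-D.

**Corollary 2.** Under Assumption 1, every pair achievable by deterministic algorithms is dominated by a pair of the form (3).

*Proof.* See Section IV-E.

**Remark 2 (Remaining gap).** At $\vartheta=\pi/6$, the pair (3) is $(8-4\sqrt3)\cdot(1/2,1)$, and $8-4\sqrt3<1.072$. By (5), a deterministic algorithm must exceed one of the two bounds of Theorem 3 by a factor of at least $2/\sqrt3>1.154$. We do not prove that (3) is the frontier of all randomized algorithms, or that the point $(1/2,1)$ is out of their reach.

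**Remark 3 (FlexGT).** With exact gradients, the $\beta$ local updates of FlexGT evaluate the gradient at a single snapshot. Thus $K$ of its rounds can be simulated with $K+1$ steps. Theorem 3 gives $u\ge1$ for any such snapshot method, whatever $\alpha$, $\beta$ and momentum terms are used. This is twice the value attained by SkipTM.

## IV. Convergence Analysis

**Proof sketch.** The upper bound uses a family of Lyapunov functions that is affine in a parameter $c\in[-1,1]$. A local step contracts the function but raises $c$. A communication resets $c$, and it can do so from $c=1$, which is more than one step requires. The coin uses this surplus: it writes the current $c$ as an average of $1$ and the value needed for another local step.

For the lower bound, the adversary keeps the local gradients small between rounds. It must restore the optimality condition of (1) in the last step before each round. It can predict that step for a deterministic algorithm, but not for a coin.

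### A. Key Lemmas

**Lemma 1 (Coefficients).** For $h\in[1,2-s]$,

$$2(\eta_h+c_h\xi_h)=h+s,\qquad2(\xi_h+c_h\eta_h)=1+hs,\qquad\eta_h^2+2c_h\eta_h\xi_h+\xi_h^2=1.\tag{6}$$

Moreover, $P_h\in[0,1]$ and $c_h^-:=\big(c_h-h(1+q)/2\big)/\tau_h\in[-1,1]$.

*Proof.* The addition formulas give $\eta_h+c_h\xi_h=\cos\phi$, $\ \xi_h+c_h\eta_h=\cos\chi$ and $\eta_h\cos\phi+\xi_h\cos\chi=1$. These imply (6). Next,

$$1+c_h=2\cos^2\frac{\phi+\chi}2\ge\frac{(\cos\phi+\cos\chi)^2}2=\frac{(1+h)^2(1+s)^2}8\ge\frac{h(1+s)^2}2.$$

This gives $c_h^-\ge-1$. It also gives $c_h\ge-\rho/2$, so $P_h\le1$. The other bounds follow from $c_h\le1$ and $1+q\ge2s$. ∎

Let $\mathbf x^*$ stack $n$ copies of $x^*$, and let $y_i^*=\nabla f_i(x^*)/L$, so that $\sum_iy_i^*=0$. The function

$$H(\mathbf x)=\frac1{nL}\sum_i\big(f_i(x_i)-f_i(x^*)\big)-\langle\mathbf y^*,\mathbf x-\mathbf x^*\rangle-\frac q2\|\mathbf x-\mathbf x^*\|^2$$

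is convex and $(1-q)$-smooth, with minimum $0$ at $\mathbf x^*$. Hence

$$\Psi(\mathbf x):=(1-q)H(\mathbf x)-\tfrac12\|\nabla H(\mathbf x)\|^2\ge0.$$

Put $Z=s(\mathbf z-\mathbf x^*)$ and $Y=\mathbf y-\mathbf y^*$. With $\mathbf x$ the most recent query, define

$$V_c=\Psi(\mathbf x)+\|Z\|^2-2c\langle Z,Y\rangle+\|Y\|^2.$$

**Lemma 2 (Local step).** Let a superscript $+$ denote values after lines 1–3. Then $V^+_{c_h}\le\tau_hV_{c_h^-}$.

*Proof.* Drop the subscript $h$, and let $\Theta(\mathbf x)=(1-q)(\mathbf x-\mathbf x^*)-\nabla H(\mathbf x)$. The standard inequality for smooth convex functions,

$$H(\mathbf x')\ge H(\mathbf x)+\langle\nabla H(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac{\|\nabla H(\mathbf x')-\nabla H(\mathbf x)\|^2}{2(1-q)},$$

rearranges to $\Psi(\mathbf x')\ge\Psi(\mathbf x)+\langle\nabla H(\mathbf x),\Theta(\mathbf x')-\Theta(\mathbf x)\rangle$. Apply it at the new query $\mathbf x^+$, comparing with the old query $\mathbf x$ with weight $\tau$ and with $\mathbf x^*$ with weight $1-\tau$. This gives

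$$\Psi(\mathbf x^+)-\tau\Psi(\mathbf x)\le\langle\nabla H(\mathbf x^+),\Theta(\mathbf x^+)-\tau\Theta(\mathbf x)\rangle.$$

Line 2 gives $\nabla H(\mathbf x^+)=\mathbf D+Y-sZ$. Since $\Theta(\mathbf x)=\mathbf w-\mathbf x^*+\mathbf y^*$, line 1 gives

$$\Theta(\mathbf x^+)-\tau\Theta(\mathbf x)=(1-q-\tau)(\mathbf z-\mathbf x^*)+\tau Y-\nabla H(\mathbf x^+)=h(Z-sY)-\mathbf D.$$

Therefore

$$\begin{aligned}\Psi(\mathbf x^+)-\tau\Psi(\mathbf x)\le{}&h(1+q)\langle Z,Y\rangle-hs\big(\|Z\|^2+\|Y\|^2\big)\\&+\langle\mathbf D,(h+s)Z-(1+hs)Y\rangle-\|\mathbf D\|^2.\end{aligned}$$

Line 3 sets $Z^+=Z-\eta\mathbf D$ and $Y^+=Y+\xi\mathbf D$. By (6), this changes the quadratic part of $V_c$ by

$$-\langle\mathbf D,(h+s)Z-(1+hs)Y\rangle+\|\mathbf D\|^2.$$

Adding the last two displays cancels every term in $\mathbf D$ and proves the claim. ∎

The hard instances are built from the following sequences. The case $b=qd$ is the recursion of Drori and Taylor [7, Thm. 4]. Allowing $b\ne qd$ makes the nodes heterogeneous.

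**Definition 3 (Chain).** A *chain* consists of $\gamma,b,d\in\mathbb R^N$ and a partition of $\{1,\dots,N\}$ into consecutive blocks, the last of which is $\{N\}$. With $r_j=\gamma_jd_j$ and $m=d-b$, we require:

- (C1) $\gamma_j\ge\max\{0,b_j\}$ for all $j$;
- (C2) $r_1=q/4$, and $r_{j+1}=(\gamma_j-b_j)(d_j-\gamma_j)$ for $j<N$;
- (C3) $\gamma_N=b_N=qd_N$;
- (C4) $\sum_{j\in I}(b_j-qd_j)m_j=0$ for each block $I$.

Given a frame $E=(e_1,\dots,e_N)$ and $0<\delta\le1/N$, put $\ell_0(\zeta)=\|\zeta\|^2-3$ and

$$a_j=\sum_{l<j}b_le_l+\gamma_je_j,\qquad\ell_j(\zeta)=\langle a_j,\zeta\rangle-\sum_{l<j}\gamma_l(\gamma_l-b_l)-j\delta.$$

Define

$$f_E^{(t)}(x)=\frac\mu2\|x\|^2+(L-\mu)\min_\zeta\Big\{\max_{0\le j\le t}\ell_j(\zeta)+\frac12\|x-\zeta\|^2\Big\},\qquad f_E=f_E^{(N)}.\tag{7}$$

The minimum is a Moreau envelope, so $f_E$ is $\mu$-strongly convex and $L$-smooth. The truncation $f_E^{(t)}$ depends only on $e_1,\dots,e_t$, on $\gamma_1,\dots,\gamma_t$ and on $b_1,\dots,b_{t-1}$. In particular, it does not depend on $b_t$.

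**Lemma 3 (Hidden directions).** If $|\langle x,e_j\rangle|\le\frac\delta{33}\|x\|$ for all $j\ge t$, then $f_E$ and $f_E^{(t)}$ have the same value and gradient at $x$.

Call frames $E_1^\circ,\dots,E_n^\circ$ *balanced* if $E_i^\circ m$ does not depend on $i$ and $\sum_iE_i^\circ(b-qd)=0$. Such frames can be built block by block. Let $o$ be the restriction of $b-qd$ to a block, and add one spare coordinate. Let $R_i$ rotate the plane spanned by $o$ and the spare coordinate through the angle $2\pi i/n$, fixing its orthogonal complement. If $o=0$, let $R_i$ be the identity. Then $\sum_iR_io=0$, and $R_i$ fixes the restriction of $m$ by (C4). Embedding the blocks isometrically in mutually orthogonal subspaces gives balanced frames.

**Lemma 4 (Distance to the solution).** Let $E_1^\circ,\dots,E_n^\circ$ be balanced, and let $f_i=f_{E_i}$ for frames with $\|E_i-E_i^\circ\|\le\delta$. Suppose all these frames have the same last column $e_N$. If $\delta$ is small enough, depending only on $\kappa$ and the chain, then Assumption 1 holds. Moreover, every $\hat x$ with $|\langle\hat x,e_N\rangle|\le\delta\|\hat x\|$ satisfies

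$$\|\hat x-x^*\|^2\ge\frac{(1-q)^2}5\cdot\frac{r_N}{r_1}.\tag{8}$$

Lemmas 3 and 4 are proved in the Appendix.

### B. Proof of Theorem 1

Let $\mathcal V_t$ be the value of $V_{-\rho/2}$ after iteration $t$.

After the initialization and after each round, the $z_i$ are equal and $\sum_iy_i=0$. Then $\langle Z,Y\rangle=0$, so $V_c$ does not depend on $c$. After a skip we have $h=2-s$, for which $c_h=1-\rho^2/2$ and $c_h^-=-\rho/2$. In both cases Lemma 2 gives $V^+_{c_h}\le\tau_h\mathcal V_{t-1}$.

A round leaves $s\mathbf z-\mathbf y$ unchanged, so it preserves $V_1=\Psi+\|Z-Y\|^2$. Thus $\mathcal V_t=V_1^+$ if the nodes communicate, and $\mathcal V_t=V^+_{-\rho/2}$ if they skip. By the choice of $P_h$,

$$(1-P_h)\cdot1+P_h\cdot(-\rho/2)=c_h.$$

Since $V_c$ is affine in $c$,

$$\mathbb E[\mathcal V_t\mid\text{earlier coins}]=(1-P_h)V_1^++P_hV^+_{-\rho/2}=V^+_{c_h}\le\tau_h\mathcal V_{t-1}.\tag{9}$$

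The earlier coins determine $\tau_h$, so $\mathcal V_t/\Pi_t$ is a supermartingale.

Initially $Y=(\mathbf I-\mathbf J)\nabla H(0)$. Hence

$$\mathcal V_0\le(1-q)H(0)+\tfrac12\|\nabla H(0)\|^2+q\|x^*\|^2\le\big((1-q)^2+q\big)\|x^*\|^2\le\|x^*\|^2.$$

Finally, $\mathcal V_t\ge(1-\rho^2/4)\|Z\|^2\ge\frac34q\|\mathbf z_t-\mathbf x^*\|^2$. This proves (2). ∎

### C. Proof of Theorem 2

We may assume that the algorithm takes exactly $S$ steps. Put $N=S+1$.

**A chain for each schedule.** Fix $\omega\in(0,1]$ and $\theta,\theta'>0$. A schedule cuts $\{1,\dots,S\}$ into blocks at the rounds. Set $(\omega_j,\theta_j)=(1,\theta)$ if $j$ starts a block, and $(\omega_j,\theta_j)=(\omega,\theta')$ otherwise. Set $\omega_N=1$. Suppose that $\nu_j\le\omega_j$ and $\Lambda_j>0$ solve

$$\begin{aligned}\Lambda_j&=1-s\theta_j(\omega_j^2-\omega_j\nu_j+\nu_j^2)-s/\theta_j+q\nu_j,\\ \omega_{j+1}\Lambda_j&=(\omega_j-\nu_j)(1-s\theta_j\omega_j).\end{aligned}\tag{10}$$

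We exhibit solutions below, depending only on $(\omega_j,\theta_j,\omega_{j+1})$. Let $\mathcal R_1=q/4$ and $\mathcal R_{j+1}=\Lambda_j\mathcal R_j$. For $j\le S$, define

$$d_j=\sqrt{\mathcal R_j/(s\theta_j)},\qquad\gamma_j=s\theta_j\omega_jd_j,\qquad b_j=s\theta_j\nu_jd_j.$$

Put $d_N=\sqrt{\mathcal R_N/q}$ and impose (C3). Then $r_j=\omega_j\mathcal R_j$ and (C1) holds. The second line of (10) gives (C2). The first line reads

$$\mathcal R_{j+1}=\mathcal R_j-(\gamma_j^2-\gamma_jb_j+b_j^2)-qd_jm_j.$$

Combining this with (C2) gives

$$(b_j-qd_j)m_j=(\mathcal R_{j+1}-r_{j+1})-(\mathcal R_j-r_j).$$

Since $\mathcal R_j=r_j$ at the start of every block, (C4) follows by telescoping. We have a chain with $r_N/r_1=\prod_{j\le S}\Lambda_j$.

The coefficients of $f_E^{(j)}$ do not depend on whether a round follows step $j$. There are finitely many schedules, so we can fix one $\delta$ for which Lemma 4 applies to all of them.

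**Choosing the schedule and the frames.** We use concentration of measure on Stiefel manifolds [13], in the following form. Fix the number of columns and two numbers $a,\delta'>0$. As the ambient dimension grows, the uniform measure of the $\delta'$-neighborhood of a Borel set of frames tends to $1$, uniformly over sets of measure at least $a$.

We simulate the algorithm one block at a time. Suppose steps $1,\dots,k$ are complete, where $k<S$, and either $k=0$ or a round has just occurred. Let $\mathcal H$ be the orthogonal complement of all earlier queries and all columns chosen so far for the frames $E_i$ and $E_i^\circ$.

For a frame $F=(e_{k+1},\dots,e_S)$ in $\mathcal H$, run node $i$ alone. Append $F$ to its earlier columns, and answer step $j$ with the truncation $f^{(j)}$ for the schedule with no further rounds. Let $k_i(F)$ be the step of its first request, or $S$ if there is none. Call $F$ *good for $i$* if its query in each step $j\in(k,k_i(F)]$ satisfies the inequality of Lemma 3 for $e_j,\dots,e_S$.

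For uniform $F$, the query in step $j$ depends only on $e_{k+1},\dots,e_{j-1}$. Given these, each later column is uniform on the unit sphere of a space of dimension at least $p-4nS$. By Chebyshev's inequality and a union bound, $F$ is good with probability at least $1/2$ when $p$ is large. Hence, for some value $k_i$, the set

$$\mathcal A_i=\{F:\ F\text{ is good for }i\text{ and }k_i(F)=k_i\}$$

has measure at least $1/(2S)$.

End the block at $k'=\min_ik_i$. This fixes $b_{k'}$, and with it the rotations $R_i$ of the block. Extend them by the identity to coordinates $k'+1,\dots,S$. Let $U:\mathbb R^{S-k+1}\to\mathcal H$ be a uniformly random isometry, and let $F_i^\circ$ be $UR_i$ without its spare column.

Each $F_i^\circ$ is a uniform frame. By concentration and a union bound, for large $p$ there is a choice of $U$ such that every $F_i^\circ$ lies within $\delta/S$ of some $F_i\in\mathcal A_i$. Append the first $k'-k$ columns of $F_i^\circ$ to $E_i^\circ$, and those of $F_i$ to $E_i$. With these columns, no node makes a request before step $k'$. If $k'<S$, some node makes one at step $k'$, and the simulation continues from that round.

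After step $S$, choose a common last column $e_N$ orthogonal to all queries, all earlier columns and the output. The frames $E_i^\circ$ are balanced, and $\|E_i-E_i^\circ\|\le\delta$. Every query in step $j$ satisfies the hypothesis of Lemma 3 with $t=j$. Within its block this holds by goodness, and for later blocks it holds by orthogonality.

By induction over the steps, the true run on $f_i=f_{E_i}$ equals the simulation. The schedule therefore has at most $C+1$ blocks, and Lemma 4 gives

$$\|\hat x-x^*\|^2\ge\frac{(1-q)^2}5\prod_{j=1}^S\Lambda_j.\tag{11}$$

**Part i).** Take $\theta=\theta'=1$. At $\omega_j=\omega_{j+1}=1$, system (10) has the solution $\nu=s$, $\Lambda=\rho^2$. Substitute the first equation into the second. At this solution, the right side minus the left side has $\nu$-derivative $-\rho(1+s)\ne0$. The implicit function theorem gives a smooth solution $\Lambda(\omega_j,\omega_{j+1})>0$ near $(1,1)$, with $\nu_j<\omega_j$.

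Differentiate (10) along $\omega_j=\omega_{j+1}=\omega$ at $\omega=1$. We obtain

$$\dot\Lambda=-s(2-s)+s\rho\dot\nu,\qquad\dot\Lambda=-\rho\dot\nu,$$

so $\dot\Lambda=-s(2-s)/(1+s)<0$. The functions $\Lambda(\omega,\omega)/\rho^2$ and $\Lambda(1,\omega)\Lambda(\omega,1)/\rho^4$ equal $1$ at $\omega=1$ and have the same negative derivative there. For $\omega$ slightly below $1$, both are at least $e^{\lambda_\kappa}$ for some $\lambda_\kappa>0$.

A block of length $\beta\ge1$ then contributes a factor of at least $\rho^{2\beta}e^{\lambda_\kappa(\beta-1)}$ to (11). There are at most $C+1$ blocks, which proves (4).

**Part ii).** Fix $\omega,\theta,\theta'$ and let $s\to0$. Uniformly for $|\nu_j|\le2$, the second line of (10) reads $\nu_j=\omega_j-\omega_{j+1}+\mathcal O(s)$. The intermediate value theorem gives a solution of this form. For small $s$ it satisfies $\nu_j\le\omega_j$ and

$$\ln(1/\Lambda_j)=s\big[\theta_j(\omega_j^2-\omega_j\omega_{j+1}+\omega_{j+1}^2)+1/\theta_j\big]+\mathcal O(s^2).$$

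Over a block of length $\beta\ge2$, the brackets sum to $2(A+B\beta)$, where

$$B=\frac12\Big(\theta'\omega^2+\frac1{\theta'}\Big),\qquad A=\frac12\Big((\theta+\theta')(1-\omega+\omega^2)+\frac1\theta+\frac1{\theta'}\Big)-2B.$$

For a block of length $1$, the bracket is $\theta+1/\theta$. Suppose that

$$A\ge0\qquad\text{and}\qquad\theta+1/\theta\le2(A+B).\tag{12}$$

By (11), accuracy $\epsilon$ then requires

$$\ln(1/\epsilon)\le2s(AC+BS)+\mathcal O(s^2S)+\mathcal O(1).$$

Divide by $\ln(1/\epsilon)=2sT$ and take the limits of Definition 2. This yields $Au+Bv\ge1$.

First take $\theta'=\theta$. Then $A=\theta(1-\omega)$, and (12) holds because $2-2\omega+\omega^2\ge1$. Theorem 3 gives $u>0$, so we may take $\omega=u/v$. We obtain

$$\theta(2u-u^2/v)+v/\theta\ge2\qquad\text{for all }\theta>0.$$

Minimizing over $\theta$ gives $u(2v-u)\ge1$.

Next take $(\omega,\theta,\theta')=(2/5,8/7,4/3)$. Then $A=0.7901\ldots$ and $B=0.4816\ldots$, and (12) holds. This gives the second inequality in (5). ∎

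### D. Proof of Theorem 3

We use random rotations, as in [12]. In both chains below, the scale is fixed by $r_1=q/4$, and the last coordinate by (C2) and (C3).

**Steps.** Take $N=S+1$ and singleton blocks, with $d_j=\rho^{j-1}d_1$, $\gamma_j=sd_j$ and $b_j=qd_j$ for $j\le S$. This is a chain with $r_N/r_1=\rho^{2S}$. Give all nodes the same uniformly random frame. Simulate the algorithm by answering step $j$ with $f^{(j)}$. The queries of step $j$ then depend only on the seed and $e_1,\dots,e_{j-1}$.

**Rounds.** Let $\varrho=(1-s)/(1+s)$. Take $C+1$ blocks of length two, followed by the last coordinate. Block $k$ is $\varrho^{k-1}d_1$ times the triple

$$d=(1,\varrho),\qquad\gamma=(s,0),\qquad b=(s,-s\varrho).$$

Conditions (C1) and (C2) are immediate, and (C4) reads $s(1-s)^2-s\varrho^2(1+s)^2=0$. Here $r_N/r_1=\varrho^{2C+2}$.

Apply one uniformly random orthogonal map to a family of balanced frames. After exactly $k-1$ rounds, answer node $i$ with $f_{E_i}^{(2k)}$. Since $\gamma_{2k}=0$, this function does not depend on column $2k$. The node's queries in this period depend only on the seed, the embeddings of the earlier blocks, and its own column $2k-1$.

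**Conclusion.** In either case, condition on the data that determine a query. Each column appearing in the hypothesis of Lemma 3 is then uniform on the unit sphere of a space of dimension at least $p-2N$. The same holds for $e_N$ and the output.

By Chebyshev's inequality and a union bound, all hypotheses of Lemmas 3 and 4 hold with probability at least $1/2$ when $p$ is large. On this event the simulation equals the true run, and (8) holds. Averaging over the frames gives a fixed instance with the same property. We use whichever chain gives the larger bound.

The statements on $(u,v)$ follow from $\ln(1/\rho)\sim s$ and $\ln(1/\varrho)\sim2s$. ∎

### E. Proofs of Corollaries 1 and 2

**Corollary 1.** The numbers of steps between consecutive rounds are i.i.d. Their mean, and the mean increase of $\ln(1/\Pi_t)$ from one round to the next, are

$$\bar\beta=1+\frac{2(1-c_{h_1})}{2+\rho-\rho^2},\qquad\bar\Gamma=\ln\frac1{1-h_1s}+2(\bar\beta-1)\ln\frac1\rho.\tag{13}$$

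By the law of large numbers, $t$ steps contain $(1+o(1))t/\bar\beta$ rounds, and $\ln(1/\Pi_t)=(1+o(1))t\bar\Gamma/\bar\beta$, in probability. These statements do not involve the instance.

By (2) and Markov's inequality, $\|z_{1,t}-x^*\|^2\le14n\kappa\Pi_t$ with probability at least $0.9$. Hence, as $\epsilon\to0$, any fixed multiple greater than $1$ of $(1,\bar\beta)\ln(1/\epsilon)/\bar\Gamma$ is a sufficient budget.

Choose $h_1=\min\{2\cos\vartheta,2-s\}$. As $s\to0$, we have $\phi\to\vartheta$ and $\chi\to\pi/3$. Thus $\bar\beta\to\beta_\vartheta$ and $\bar\Gamma/(2s)\to\cos\vartheta+\beta_\vartheta-1=\Gamma_\vartheta$. ∎

**Corollary 2.** Let $(u,v)$ be achievable deterministically. Theorem 3 gives $u\ge1/2$ and $v\ge1$.

If $v/u\le3/2$, then $(u,v)\ge(2/3,1)$ coordinatewise, and equality violates the first inequality in (5). If $v/u\ge5/2$, then $(u,v)\ge(1/2,5/4)$, and equality violates the second.

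Otherwise $v/u=\beta_\vartheta$ for some $\vartheta\in(0,\pi/3)$. With $\varphi=\pi/3-\vartheta$,

$$\Gamma_\vartheta^2-(2\beta_\vartheta-1)=\sin\varphi\,\big(\sqrt3-\sin\varphi-\tan(\varphi/2)\big)>0.$$

By (5), $u\ge(2\beta_\vartheta-1)^{-1/2}>1/\Gamma_\vartheta$. The pair (3) is therefore smaller in both coordinates. ∎

## V. Numerical Examples

Table II evaluates (13) at $\kappa=100$. Each cost is divided by the corresponding lower bound of Theorem 3, as $\epsilon\to0$. The entries come from the formulas, not from simulations.

**Table II.** Guaranteed costs relative to the lower bounds at $\kappa=100$.

| Method | Mean steps per round | Rounds | Steps |
|---|---|---|---|
| Triple momentum | 1.00 | 1.90 | 1.00 |
| SkipTM, $h_1=1.9$ | 1.39 | 1.37 | 1.00 |
| SkipTM, $h_1=1.7$ | 1.79 | 1.14 | 1.07 |
| SkipTM, $h_1=1$ | 2.33 | 1.04 | 1.27 |

## VI. Conclusions

For high-dimensional smooth strongly convex problems with exact gradients, random communication times give worst-case guarantees that no deterministic schedule or local trigger can match. In the limit of high accuracy and large condition number, SkipTM dominates every deterministic pair of costs and comes within 7.2% of both lower bounds at once.

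The exact randomized frontier lies between the curve (3) and the point $(1/2,1)$, and determining it remains open. Noisy gradients and objectives without strong convexity are not treated here.

## Appendix

We first bound the size of a chain. Put $r_{N+1}=0$. By (C2) and (C3), $r_j-r_{j+1}=b_jd_j+\gamma_j(\gamma_j-b_j)$ for all $j$. By (C4), $(1-q)\langle b,m\rangle=q\|m\|^2$. Summing over $j$ gives

$$\frac q4=\frac q{1-q}\|m\|^2+\|b\|^2+\sum_j\gamma_j(\gamma_j-b_j).$$

All terms are nonnegative, and $\gamma_j^2-\gamma_jb_j+b_j^2\ge\frac34\gamma_j^2$. Hence

$$\|m\|,\|b\|\le\tfrac12,\qquad\|d\|,\|\gamma\|\le1,\qquad\|a_j\|\le2.$$

Writing $\zeta_j=\langle\zeta,e_j\rangle$, we also have, for $1\le j<N$,

$$\ell_{j+1}(\zeta)-\ell_j(\zeta)=-(\gamma_j-b_j)(\zeta_j+\gamma_j)+\gamma_{j+1}\zeta_{j+1}-\delta.\tag{14}$$

*Proof of Lemma 3.* Let $\zeta$ attain the minimum in (7) for $f_E^{(t)}$. It suffices to show that the pieces $\ell_j$ with $j>t$ do not raise the maximum at $\zeta$. Then $\zeta$ is also the minimizer for $f_E$, so the values and gradients agree.

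If $\|\zeta\|\ge3$, then $\ell_j(\zeta)\le2\|\zeta\|\le\ell_0(\zeta)$ for all $j\ge1$, and we are done.

Otherwise, optimality gives convex weights $\lambda_0,\dots,\lambda_t$ with

$$x=(1+2\lambda_0)\zeta+\sum_{j=1}^t\lambda_ja_j.$$

Thus $\|x\|\le11$, and $|\langle x,e_j\rangle|\le\delta/3$ for $j\ge t$. Taking inner products with the columns gives $\zeta_t\ge-\gamma_t-\delta/3$ and $|\zeta_j|\le\delta/3$ for $j>t$. By (C1), for every $j\ge t$ the right side of (14) is at most $2\delta/3+\delta/3-\delta=0$. ∎

*Proof of Lemma 4.* Fix a node $i$, and put $\zeta^\circ=-E_id$ and $x_i^\circ=-E_im$. By (C2) and (14),

$$\ell_j(\zeta^\circ)=-q/4-j\delta\ge-2\ge\ell_0(\zeta^\circ)\qquad(1\le j\le N).$$

The maximum in (7) therefore exceeds $\ell_N$ by at most $N\delta$ at $\zeta^\circ$.

Since $a_N=E_ib$, the point $\zeta^\circ$ minimizes the $1$-strongly convex minorant $\ell_N(\zeta)+\frac12\|x_i^\circ-\zeta\|^2$. So the minimizer in (7) for $f_{E_i}(x_i^\circ)$ lies within $\sqrt{2N\delta}$ of $\zeta^\circ$. Using $(1-q)b-qm=b-qd$, we get

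$$\|\nabla f_i(x_i^\circ)/L-E_i(b-qd)\|\le\sqrt{2N\delta}.$$

Let $x^\circ=-E_i^\circ m$, which does not depend on $i$. Balance and smoothness give $\|\nabla f(x^\circ)\|\le L(\sqrt{2N\delta}+3\delta)$. By strong convexity,

$$\|x^*-x^\circ\|\le\kappa(\sqrt{2N\delta}+3\delta).$$

As $\|x^\circ\|\le1/2$, we have $\|x^*\|\le1$ for small $\delta$.

Now $\langle x^\circ,e_N\rangle=-m_N$, and $m_N^2=\frac{(1-q)^2}4\,r_N/r_1$. If $\|\hat x\|\ge2$, the error is at least $1\ge|m_N|$. Otherwise it is at least $|m_N|-2\delta-\|x^*-x^\circ\|$. Both cases give (8) for small $\delta$. ∎

For the gossip variant, let $\bar W\mathbf 1=\mathbf 1$, $\mathbf 1^\top\bar W=\mathbf 1^\top$ and $\delta_W=\|\bar W-\mathbf J\|_2\le1$. Initialize $\mathbf y=0$. Let $\mathbf y^\circ$ be the value of $\mathbf y$ just after the previous round, or initially. Replace the averaging in line 4 by

$$\mathbf z'=\bar W\big(\mathbf z-(\mathbf y-\mathbf y^\circ)/s\big),\qquad\mathbf y'=\mathbf y+s(\mathbf z'-\mathbf z).$$

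**Lemma 5 (Gossip).** Suppose Assumption 1 holds with $\kappa\ge4$. Let round $k$ occur in iteration $t_k$, and let $U_k$ be the value of $\max_{|c|\le1}V_c$ just after it, with $U_0$ the initial value. Then $q\|\mathbf z_{t_k}-\mathbf x^*\|^2\le U_k$ and

$$\mathbb E[U_k/\Pi_{t_k}]\le(1+600\,\delta_W)^kU_0.$$

*Proof.* The first claim follows by taking $c=0$. For the second, condition on the history up to round $k$. Let $\Pi=\Pi_{t_{k+1}}/\Pi_{t_k}$, and evaluate $Z$, $Y$ and $V_1$ just before round $k+1$. Since $|c^-_{h_1}|\le1$, Lemma 2, the affine identity in (9) and optional stopping for nonnegative supermartingales give $\mathbb E[V_1/\Pi]\le U_k$.

The round preserves $Z-Y$ and produces $Y'$ with zero mean. With $Y^\circ=\mathbf y^\circ-\mathbf y^*$ and $\Delta=(\bar W-\mathbf J)(Z-Y+Y^\circ)$, it follows that

$$|\langle Z',Y'\rangle|=|\langle\Delta,\Delta-(Z-Y)\rangle|\le4\delta_W\big(\|Z-Y\|^2+\|Y^\circ\|^2\big).$$

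Therefore

$$U_{k+1}\le V_1+4|\langle Z',Y'\rangle|\le(1+16\delta_W)V_1+16\delta_WU_k.$$

Every $\tau_h$ is at least $\rho^2$, and every skip after the first has probability at most $\rho^2/2$. Hence $\mathbb E[1/\Pi]\le\rho^{-2}+2\rho^{-4}\le36$. This gives $\mathbb E[U_{k+1}/\Pi]\le(1+592\,\delta_W)U_k$, and induction completes the proof. ∎

## References

[1] Y. Huang, J. Xu, L. Chai, J. Chen, and K. H. Johansson, "Pareto-optimal trade-offs between communication and computation with flexible gradient tracking," arXiv:2509.18129, 2025.

[2] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *NeurIPS*, 2020.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

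[5] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *ICML*, 2022.

[6] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Systems Letters*, vol. 2, no. 1, 2018.

[7] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, 2022; arXiv:2101.09740.

[8] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[9] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *NeurIPS*, 2020.

[10] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

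[11] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[13] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, ch. 6. Springer, 1986.
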